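# Optimal Rates of Model Reduction for Contractive Linear Hybrid Systems with Unknown Jump Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a linear hybrid system can be approximated by one time-invariant hybrid model of order $r$ that must work for every sequence of dwell times in a compact set. We take the worst case over classes of single-input single-output systems of arbitrary order which have flow matrices of bounded norm and contract from jump to jump. Each class has an index $s_*\in[0,2)$, defined on a single flow interval. If $0<s_*\le1$, the optimal error is $r^{-(2/s_*-1/2)+o(1)}$. This rate is attained by a stable model for the direct and swapped moments simultaneously, and it cannot be improved even for one direct moment. For $s_*>1$ the formula can fail, although the rate remains algebraic. For independent identically distributed dwell times we obtain the mean-square exponent whenever the corresponding index is positive. For the class of dissipative flows, a small jitter $\Delta$ turns the superalgebraic convergence of the periodic case into algebraic convergence, with exponent asymptotic to $2\log(1/\Delta)/\log\log(1/\Delta)$. An example with finitely many dwell times is solved for every contraction rate.

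## 1. Introduction

A *hybrid system* alternates between continuous flow and instantaneous jumps. When the jumps are caused by impacts, irregular sampling or the state of another system, their instants are not known when a simplified model is designed. One then needs a single model, with constant matrices, that is accurate whenever the jumps occur.

The interconnection approach to moment matching [1] was extended to periodic hybrid signals in [2] and to state-dependent jumps in [3]. Niu, Scarciotti and Astolfi [4] defined the direct and swapped moments on aperiodic time domains and constructed models that match them exactly. Their models are time-varying. The direct moment depends on all past jump instants, the swapped moment on all future ones, and each is obtained by integrating a full-order matrix equation along the given time domain. Models independent of the switching are provided by balanced truncation [5, 6], with error bounds in terms of generalised Gramians, and by matching Markov parameters [7, 8]. For systems without jumps, limits of approximability are expressed by Hankel singular values and Kolmogorov widths [9]. To our knowledge, the optimal dependence of the error on the order has not been determined for unknown jump times.

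This paper determines that dependence, in the worst case over classes of contractive systems with bounded flow matrices. Let $\rho$ bound the norm of the jump matrix, and let $s_*$ solve
$$
\sup_{A,v,\mu}\ \operatorname{tr}\Big(\rho^2\!\int e^{A\delta}vv^\top e^{A^\top\delta}\,d\mu(\delta)\Big)^{s/2}=1 ,
$$
where $A$ ranges over the flow matrices, $v$ over unit vectors and $\mu$ over distributions of the dwell time. If $0<s_*\le 1$, the best error at order $r$ is
$$
r^{-\alpha(s_*)+o(1)},\qquad \alpha(s):=\frac2s-\frac12 ,
$$
with no dependence on the original order. The condition $s_*\le1$ holds when the jitter is small or the contraction is strong, and the threshold $1$ cannot be raised. Above it we determine the exponent for random jumps and in one example, but not in general.

The upper bound combines a two-sided projection with a random sketch of what the projection misses. Several ingredients are borrowed. The successive projections follow the tensor-train decomposition [10], and the ellipsoids that guide them come from optimal design [11]. Entrywise approximation by random embeddings was developed for matrices in [12] and for tensor trains in [13], and recursive sketches appear in [14, 15]. The bound in [13] involves Frobenius norms of the factors and a constant whose known estimate grows superexponentially with their number, so it does not give the rate above.

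Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds. Sections 5 and 6 treat random and nearly periodic jumps, Section 7 solves an example, and Section 8 concludes.

**Notation.** Norms are Euclidean or induced Euclidean, $\preceq$ is the semidefinite order, and $\operatorname{tr}X^p$ means $\operatorname{tr}(X^p)$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the class of systems, the generator, the filter, $\mu$ and the exponents considered. They never depend on the individual system, its order, $r$ or $\varepsilon$.

## 2. Preliminaries and problem formulation

### 2.1. Review of Hybrid Moments

Fix a nonempty compact set $\mathcal D\subset(0,\infty)$ with minimum $\underline\delta$, maximum $\bar\delta$ and diameter $\Delta$. A time domain $\mathcal H=\bigcup_{j\in\mathbb Z}[t_j,t_{j+1}]\times\{j\}$ is *admissible* if $\delta_j:=t_{j+1}-t_j\in\mathcal D$ for all $j$. We write $z=(t,j)$, $z_j=(t_j,j)$ and $z_j^-=(t_j,j-1)$. Consider the system
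$$
\Sigma:\qquad \dot x=A_cx+B_cu_c,\qquad x^+=A_dx+B_du_d,\qquad y=Cx, \tag{1}
$$
with $x\in\mathbb R^n$ and scalar $u_c,u_d,y$, which jumps at the instants $t_j$. Let $\Phi$ be its transition matrix. Its impulse responses are
$$
k_c(z,z')=C\Phi(z,z')B_c,\qquad k_d(z,z_i)=C\Phi(z,z_i)B_d .
$$
A *model* is a system $\Sigma'$ of the form (1), with constant matrices, that is exponentially stable uniformly over admissible domains. It jumps at the same instants as $\Sigma$. Primes denote the quantities attached to it.

In the direct interconnection $\Sigma$ is driven by a generator of order $\nu$, and in the swapped interconnection it drives a filter. These are, respectively,
$$
\dot\omega=S\omega,\quad \omega^+=J\omega,\quad u_c=L_c\omega,\quad u_d=L_d\omega,
$$
$$
\dot\varpi=Q_c\varpi+R_cy,\qquad \varpi^+=Q_d\varpi+R_dy .
$$

**Assumption 1.** The matrices $J$ and $Q_d$ are invertible and $L_d\ne0$. The transition matrices $\Lambda$ of the generator and $\Omega$ of the filter are bounded, forward and backward in time, uniformly over admissible domains.

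Constant inputs ($S=0$, $J=L_c=L_d=1$) are an example. The direct moment of [4] is $C\Pi$ and the swapped moment is $(\Upsilon B_c,\Upsilon^+B_d)$, where $\Pi$ and $\Upsilon$ are the bounded solutions of
$$
\begin{aligned}
\dot\Pi&=A_c\Pi-\Pi S+B_cL_c,& \Pi^+J&=A_d\Pi+B_dL_d,\\
\dot\Upsilon&=Q_c\Upsilon-\Upsilon A_c-R_cC,& \Upsilon^+A_d&=Q_d\Upsilon-R_dC .
\end{aligned}
$$
The steady-state output of the direct interconnection is $C\Pi\omega$. For an exponentially stable system, variation of constants gives
$$
\begin{aligned}
C\Pi(z)&=\int_{z'\le z}k_c(z,z')L_c\Lambda(z',z)\,dt'+\sum_{z_i\le z}k_d(z,z_i)L_d\Lambda(z_i^-,z),\\
\Upsilon(z')&=\int_{z\ge z'}\Omega(z',z)R_cC\Phi(z,z')\,dt+\sum_{z_i^-\ge z'}\Omega(z',z_i)R_dC\Phi(z_i^-,z').
\end{aligned}\tag{2}
$$

### 2.2. Problem Formulation

**Assumption 2.** $\mathcal A$ is a nonempty set of real square matrices of norm at most $a$, closed under transposition, direct sums and orthogonal similarity. The number $\rho>0$ satisfies
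$$
\beta:=\rho\,\sup\{\|e^{A\delta}\|:A\in\mathcal A,\ \delta\in\mathcal D\}<1 .
$$

Let $\mathcal S$ be the class of systems (1), of any order, with $A_c\in\mathcal A$, $\|A_d\|\le\rho$ and $\|B_c\|,\|B_d\|,\|C\|\le1$. The main example is the *dissipative class*
$$
\mathcal A_a=\{A:\ A+A^\top\preceq0,\ \|A\|\le a\},\qquad a>0,
$$
for which $\beta=\rho$. Assumption 2 also allows unstable flows compensated by the jumps, and conversely. Assumptions 1 and 2 are in force throughout.

Define
$$
\operatorname{dist}(\Sigma,\Sigma')=\sum_{l\ge0}\big(\sup|k_c-k_c'|+\sup|k_d-k_d'|\big),
$$
where the suprema in the $l$-th term run over all admissible domains and all pairs of points separated by $l$ jumps. By (2), the errors in both moments are at most $K\operatorname{dist}(\Sigma,\Sigma')$, at all times and on all admissible domains.

**Problem 1 (Unknown Jumps).** Determine the rates of decay of
$$
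E_r=\sup_{\Sigma\in\mathcal S}\inf_{\Sigma'}\operatorname{dist}(\Sigma,\Sigma'),\qquad
E_r^{\rm m}=\sup_{\Sigma\in\mathcal S}\inf_{\Sigma'}\sup_{\mathcal H,\,z}\|C\Pi(z)-C'\Pi'(z)\|,
$$
where $\Sigma'$ ranges over models of order at most $r$.

Since $E_r^{\rm m}\le KE_r$, we bound $E_r^{\rm m}$ from below and $E_r$ from above. Up to constants, the optimal two-sided matching error lies between them.

**Problem 2 (Random Jumps).** Let the $\delta_j$ be independent with law $\mu$ on $\mathcal D$. Determine the rate of decay of
$$
E_r^\mu=\sup_{\Sigma\in\mathcal S}\inf_{\Sigma'}\Big(\mathbb E\max_{t_0\le t\le t_1}\|C\Pi(t,0)-C'\Pi'(t,0)\|^2\Big)^{1/2}.
$$

### 2.3. The Critical Index

We use two classical facts.

**(F1)** [16] For $0<p\le1$, the sum of the $p$-th powers of the singular values is subadditive on operators of finite rank.

**(F2)** [17] For a finite subset $F$ of a Euclidean space and $0<\zeta\le1$, there is a linear map $\Theta$ into $\mathbb R^d$, with $d\le K\zeta^{-2}\log(2|F|)$, such that $|\langle\Theta x,\Theta y\rangle-\langle x,y\rangle|\le\zeta\|x\|\|y\|$ for all $x,y\in F$.

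**Definition 1.** For $A\in\mathcal A$, a unit vector $v$ and a probability measure $\mu$ on $\mathcal D$, let $G=\rho^2\int e^{A\delta}vv^\top e^{A^\top\delta}d\mu(\delta)$. Set
$$
Z_\mu(s)=\sup_{A,v}\operatorname{tr}G^{s/2},\qquad Z(s)=\sup_\mu Z_\mu(s).
$$
The *critical indices* are $s_*=\inf\{s>0:Z(s)\le1\}$ and $s_\mu=\inf\{s>0:Z_\mu(s)\le1\}$.

**Lemma 1.** For $0<s\le1$,
$$
Z(s)\le\beta^s\sum_{k\ge0}\big((a\Delta)^k/k!\big)^s. \tag{3}
$$
In particular, $s_*\le1$ if $\beta e^{a\Delta}\le1$. One always has $s_*<2$. Moreover, $s_*>0$ if and only if some $G$ has rank at least two, and then $s_*$ is the unique root of $Z(s)=1$. The same statements hold for $Z_\mu$ and $s_\mu$.

*Proof.* Write $G=XX^*$, where $Xg=\rho\int e^{A\delta}v\,g(\delta)\,d\mu$ for $g\in L^2(\mu)$. Expanding the exponential at $\underline\delta$ writes $X$ as a sum of operators of rank at most one and norms at most $\beta(a\Delta)^k/k!$. Then (F1) gives (3).

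Since $\operatorname{tr}G\le\beta^2$, we have $Z(2)<1$ and $Z(s')\le\beta^{s'-s}Z(s)$ for $s'>s$. Thus $Z$ is finite and strictly decreasing. It is a supremum of convex functions, hence continuous on $(0,\infty)$. Finally, $\operatorname{tr}G^{s/2}\to\operatorname{rank}G$ as $s\to0$, while $\operatorname{tr}G^{s/2}<1$ if $G$ has rank one. ∎

## 3. A Lower Bound for the Direct Interconnection

We construct systems that store each dwell time in a separate tensor factor and later compare it with another dwell time. The integer $k$ below is needed only in Section 6.

**Lemma 2.** Let $A,v,\mu$ be as in Definition 1, let $k\ge1$, and put $w(\delta)=\rho^ke^{kA\delta}v$ and $G_k=\int ww^\top d\mu$. If $s>0$ and $\operatorname{tr}G_k^{s/2}>1$, then $E_r^{\rm m}\ge c\,r^{-\alpha(s)}$ for all $r\ge1$, with $c$ independent of $r$. If $k=1$, the same bound holds for $E_r^\mu$.

*Proof.* By monotonicity it suffices to consider large $r$. Let $A$ have size $n_0$, and let $L$ be an integer to be chosen. The state consists of $2kL+1$ layers, each a copy of $(\mathbb R^{n_0})^{\otimes L}$. The matrix $A_d$ is $\rho$ times the shift of each layer to the next, and it annihilates the last layer. Let $B_c=0$, let $B_d$ be $v^{\otimes L}$ in the first layer, and let $C^\top$ be $v^{\otimes L}$ in the last.

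Group the first $2kL$ layers into $2L$ consecutive blocks of $k$ layers. For $i\le L$, the matrix $A_c$ acts on the $i$-th tensor factor, as $A$ in block $i$ and as $A^\top$ in block $L+i$. In the last layer it acts as $A$ on the first factor. This system belongs to $\mathcal S$.

Freeze $\delta_j$ for $j\le0$. Let $\delta_1,\dots,\delta_{2kL}$ be constant on blocks, with values $p_1,\dots,p_L,p_1',\dots,p_L'$. Take $\omega(z_1^-)=L_d^\top/\|L_d\|^2$. The steady-state output at $z_{2kL+1}$ is
$$
f(p,p')=\prod_{i=1}^L\langle w(p_i'),w(p_i)\rangle .
$$
A model of order at most $r$ forms, with the generator, an autonomous linear system of order at most $r+\nu$. In steady state, its state at $z_{kL+1}$ depends only on $p$, and the subsequent transition depends only on $p'$. Its output $\psi(p,p')$ at $z_{2kL+1}$ is therefore a kernel of rank at most $r+\nu$.

Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $G_k$, all smaller than one. The nonzero eigenvalues of the kernel $f$ on $L^2(\mu^L)$ are the products $\lambda_{i_1}\cdots\lambda_{i_L}$. Choose $\sigma>s$ such that $\pi_i=\lambda_i^{\sigma/2}$ is a probability vector, and let $h>0$ be its entropy. Choose $\eta\in(0,h)$ with $(h+\eta)/(h-\eta)\le\sigma/s$.

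By the law of large numbers, for large $L$ at least $\frac12e^{L(h-\eta)}$ words have $\pi$-probability at least $e^{-L(h+\eta)}$. Take the least $L$ with $\frac12e^{L(h-\eta)}\ge2(r+\nu)$. Then $f$ has at least $2(r+\nu)$ eigenvalues not smaller than $cr^{-2/s}$. The squared Hilbert–Schmidt distance from $f$ to the kernels of rank at most $r+\nu$ is the sum of the squares of all but its $r+\nu$ largest eigenvalues. Hence
$$
\|f-\psi\|_{L^2(\mu^{2L})}\ge c\,r^{1/2-2/s}.
$$
By Assumption 1, $|f-\psi|\le K\|C\Pi-C'\Pi'\|$ at $z_{2kL+1}$, which proves the first claim. For $k=1$, average the squared estimate over the frozen dwell times and use stationarity. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $s_*>0$. For every $\alpha'>\alpha(s_*)$ there is $c>0$ such that $E_r^{\rm m}\ge c\,r^{-\alpha'}$ for all $r\ge1$.

*Proof.* Write $\alpha'=\alpha(s)$ with $0<s<s_*$. Then $Z(s)>1$, and Lemma 2 applies with $k=1$. ∎

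**Remark 1.** A fixed amount of memory or preview does not help. Suppose the matrices of the model on interval $j$ may depend on $j$, on $t-t_j$ and on $\delta_{j-m},\dots,\delta_{j+m}$. Insert $2m$ layers in the middle of the construction, with the flow acting on an additional tensor factor, and align $C$ with the resulting vector in that factor. Freeze all dwell times other than $p$ and $p'$. This multiplies $f$ by a nonzero constant, and cutting after the first $m$ new layers gives the same rank bound. Thus Theorem 1 persists, with $c$ depending on $m$. The models of [4] escape it because their coefficients depend on arbitrarily distant jumps.

## 4. Reduced-order Models for Both Interconnections

Fix $\Sigma\in\mathcal S$ and $0<\varepsilon<1/2$. Put $L=\lceil\log(1/\varepsilon)/\log(1/\beta)\rceil$ and $D=K_0L$. Choose the integer $K_0$, independently of $\varepsilon$, so that
$$
\chi:=(1+\rho)\sum_{k>D}\frac{(La\bar\delta)^k}{k!}\le\min\{\varepsilon/L,\ 1-\beta\}. \tag{4}
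$$
This is possible because the sum is at most $e^{eLa\bar\delta-D}$ and $\varepsilon\ge\beta^L$.

Let $M(\delta)=A_de^{A_c\delta}$, and let $\tilde M$ be its Taylor polynomial of degree $D$ at zero. On $\mathcal D$ both are contractions, and they differ by at most $\varepsilon/L$. The functions to be approximated are
$$
f(\delta_1,\dots,\delta_l)=\bar b^\top M(\delta_l)\cdots M(\delta_1)b,\qquad \|b\|=\|\bar b\|=1,\quad l\le L. \tag{5}
$$
A *train of width $W$* is a scalar function $T_l(\delta_l)\cdots T_1(\delta_1)$, where each $T_i$ is a polynomial matrix of degree at most $D$ with at most $W$ rows and columns. For $l=0$ it is a constant. A sum of trains is a train whose width is the sum of the widths.

### 4.1. Realisation by a Time-invariant Model

**Lemma 3.** Suppose every function (5) is within $\varepsilon'$ of a train of width $W$, uniformly on $\mathcal D^l$. Then there is a model of order at most $KL^5W$ with $\operatorname{dist}(\Sigma,\Sigma')\le KL(\varepsilon+\varepsilon')$. Its free responses vanish after $L+2$ jumps. If the hypothesis holds in $L^2(\mu^l)$ instead, the same bound holds for the error in Problem 2.

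*Proof.* If no jump separates $z'$ from $z$, then $k_c=Ce^{A_c(t-t')}B_c$. All other values of the impulse responses have the form
$$
k_d=Ce^{A_c\vartheta}M(\delta_l)\cdots M(\delta_1)B_d,\qquad
k_c=Ce^{A_c\vartheta}M(\delta_l)\cdots M(\delta_1)A_de^{A_c\vartheta'}B_c .
$$
Here $\vartheta$ is the time since the last jump and $\vartheta'$ is the time from $z'$ to the next jump. Discarding all $l>L$ costs $K\varepsilon$. Replacing the outer exponentials by Taylor polynomials of degree $D$ costs $KL\varepsilon$.

What remains is a combination of at most $KL^3$ terms
$$
\frac{\vartheta^m}{m!}\,f(\delta_1,\dots,\delta_l)\,\frac{\vartheta'^{m'}}{m'!},\qquad m,m'\le D,
$$
with $f$ as in (5) and coefficients at most $(1+\rho)a^{m+m'}$. For $k_d$ only $m'=0$ occurs. The exponential series converge, so replacing each $f$ by its train costs $KL\varepsilon'$. In the random case the same estimate follows from (2) and Minkowski's inequality.

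It remains to realise one such term. Call a *chain* a family of vectors $\xi_0,\dots,\xi_D$ with $\dot\xi_0=0$ and $\dot\xi_m=\xi_{m-1}$, in which $\xi_1,\dots,\xi_D$ are reset to zero at each jump. Then $\xi_m=\vartheta^m\xi_0/m!$. At the end of an interval of length $\delta$, the vector $T_i(\delta)\xi_0$ is therefore a fixed linear function of the state of the chain.

Take $l+1$ chains. At each jump, load $T_i(\delta)\xi_0$ from chain $i$ into $\xi_0$ of chain $i+1$. Read the output from $\xi_m$ in chain $l+1$. For a term of $k_d$, load $u_d$ into chain $1$. For a term of $k_c$, load instead the entry $\xi_{m'}$ of an additional scalar chain which has $\dot\xi_0=u_c$ and is reset entirely to zero at each jump. This additional chain also realises the Taylor polynomial of $Ce^{A_c(t-t')}B_c$.

Each term uses at most $(L+2)(D+1)W$ states. Each jump moves the stored information one chain forward, so free responses vanish after $L+2$ jumps. Connect all terms in parallel. ∎

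**Corollary 1.** Under Assumption 2, $E_r\le Kr^{-c}$. If $\mathcal D$ is a single point, then $E_r\le K\exp(-cr^{1/5})$.

*Proof.* Expand (5) in the variables $\delta_i-\underline\delta$. The part of total degree $k$ is at most $(La\Delta)^k/k!$ in modulus, so by (4) truncation at total degree $D$ costs at most $\varepsilon$. There remain at most $2^{L+D}\le\varepsilon^{-K}$ monomials, each a train of width one. If $\mathcal D$ is a point, $f$ is constant and one can take $W=1$, $\varepsilon'=0$. Apply Lemma 3. ∎

### 4.2. Two-Sided Projection

Given orthogonal projections $P_i$ and $\bar P_k$, set $x_0=b$, $\bar x_l=\bar b$ and
$$
\begin{aligned}
x_i&=P_iM(\delta_i)x_{i-1},& q_i&=(I-P_i)M(\delta_i)x_{i-1},\\
\bar x_k&=\bar P_kM(\delta_{k+1})^\top\bar x_{k+1},& \bar q_k&=(I-\bar P_k)M(\delta_{k+1})^\top\bar x_{k+1}.
\end{aligned}
$$
Telescoping first from the input side and then from the output side gives
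$$
f=\bar b^\top x_l+\sum_{i=1}^l\bar x_i^\top q_i+\sum_{1\le i\le k<l}\bar q_k^\top M(\delta_k)\cdots M(\delta_{i+1})\,q_i, \tag{6}
$$
where an empty product is the identity. If the projections have rank at most $W$ and $M$ is replaced by $\tilde M$, each of the first $l+1$ terms is a train of width $W$.

To choose the projections we use a form of Kiefer's equivalence theorem [11].

**Lemma 4.** Let $\mathcal K\subset\mathbb R^n$ be compact and $0<p<1$. Suppose $\operatorname{tr}G^p\le\gamma$ for every $G$ in the convex hull of $\{xx^\top:x\in\mathcal K\}$. Then some $G$ in this hull satisfies $xx^\top\preceq\gamma G^{1-p}$ for all $x\in\mathcal K$.

*Proof.* For $\kappa>0$, let $G$ maximise $\operatorname{tr}(G+\kappa I)^p$ over the hull. Differentiating in the direction $xx^\top-G$ gives
$$
x^\top(G+\kappa I)^{p-1}x\le\operatorname{tr}\big((G+\kappa I)^{p-1}G\big)\le\gamma .
$$
Thus $xx^\top\preceq\gamma(G+\kappa I)^{1-p}$. Let $\kappa\to0$ along a sequence for which $G$ converges. ∎

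**Lemma 5.** Suppose $0<s\le1$ and $Z(s)\le1$. Let $W\ge1$ and $\tau=W^{1/2-1/s}$. The projections can be chosen, of rank at most $W$ and independent of the dwell times, so that $\|q_i\|\le\tau$ and $\|\bar q_k\|\le\tau$ on $\mathcal D^l$.

*Proof.* Put $\theta=s/(2-s)\le1$. We claim that for $A\in\mathcal A$ and $X\succeq0$ there is $X^\sharp$ with
$$
\rho^2e^{A\delta}Xe^{A^\top\delta}\preceq X^\sharp\quad(\delta\in\mathcal D),\qquad \operatorname{tr}(X^\sharp)^\theta\le\operatorname{tr}X^\theta .
$$
For $X=vv^\top$ with $\|v\|=1$, apply Lemma 4 with $p=s/2$ and $\gamma=1$, and take $X^\sharp=G^{1-p}$. This works because $(1-p)\theta=p$. For a spectral decomposition $X=\sum\lambda_jv_jv_j^\top$, take $X^\sharp=\sum\lambda_j(v_jv_j^\top)^\sharp$ and use (F1). Since $A_d/\rho$ is a contraction and $A_c^\top\in\mathcal A$, the claim also holds with $M(\delta)$ or $M(\delta)^\top$ in place of $\rho e^{A\delta}$.

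Start from $X_0=bb^\top$. Suppose $x_{i-1}x_{i-1}^\top\preceq X_{i-1}$ for all dwell times and $\operatorname{tr}X_{i-1}^\theta\le1$. Apply the claim for $M$. Let $P_i$ be the spectral projection of $X_{i-1}^\sharp$ for the eigenvalues above $\tau^2$, and put $X_i=P_iX_{i-1}^\sharp P_i$. Then $X_i$ has the same two properties, $\operatorname{rank}P_i\le\tau^{-2\theta}=W$, and $q_iq_i^\top\preceq\tau^2I$. The backward construction is identical. ∎

Discarding the last sum in (6) would leave an error of order $\tau^2=W^{-\alpha(s)+1/2}$, up to logarithms. We now gain the missing factor $W^{-1/2}$.

### 4.3. Compression of the Remainder

The next lemma passes from vectors to matrices by a separation argument of the kind used in Pietsch's factorisation theorem.

**Lemma 6.** If $Z(1)\le1$, there are matrices $V_0,\dots,V_D$ and a polynomial map $\varphi:\mathbb R\to\mathbb R^{D+1}$ of degree at most $D$ such that, on $\mathcal D$,
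$$
\tilde M(\delta)=\sum_m\varphi_m(\delta)V_m,\qquad\|\varphi(\delta)\|\le1,\qquad\sum_mV_m^\top V_m\preceq(1+1/L)^2I .
$$

*Proof.* Put $\gamma=1+1/L$, and let $N(\delta)$ be the Taylor polynomial of degree $D$ of $\rho e^{A_c\delta}$. Let $\mathcal X$ be the convex set of matrices $X$ with $X\succeq\operatorname{vec}N(\delta)\operatorname{vec}N(\delta)^\top$ on $\mathcal D$. Let $\mathcal T$ be the partial trace, that is, the linear map with $\mathcal T(\operatorname{vec}U\operatorname{vec}U^\top)=U^\top U$. It preserves positivity and trace.

Let $Y\succ0$ have trace one. Then $\operatorname{vec}Y^{1/2}$ is a unit vector and $I\otimes A_c\in\mathcal A$. For this pair, the operator in the proof of Lemma 1 has nuclear norm at most $Z(1)\le1$ for every $\mu$. Taylor truncation removes rank-one terms of total norm at most $\chi\le1/L$. Hence Lemma 4 applies to the vectors $\operatorname{vec}(N(\delta)Y^{1/2})$ with $p=1/2$. It dominates their outer products by $\gamma G^{1/2}$, a matrix of trace at most $\gamma^2$. Undoing the multiplication by $Y^{1/2}$ yields
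$$
X\in\mathcal X\quad\text{with}\quad\operatorname{tr}\big(Y\mathcal T(X)\big)\le\gamma^2. \tag{7}
$$

The set $\mathcal T(\mathcal X)+\{U:U\succeq0\}$ is convex, and it is closed because $\mathcal T$ preserves trace. If it did not contain $\gamma^2I$, separation would give $Y\succeq0$ of trace one with $\inf_{\mathcal X}\operatorname{tr}(Y\mathcal T(X))>\gamma^2$. This inequality persists for $(1-\kappa)Y+\kappa I/n$ with small $\kappa>0$, contradicting (7).

Thus $\mathcal T(X)\preceq\gamma^2I$ for some $X\in\mathcal X$. Write $X=FF^\top$ and $\varphi=F^\dagger\operatorname{vec}N$. On $\mathcal D$ we have $F\varphi=\operatorname{vec}N$ and $\|\varphi\|\le1$. The polynomial $\varphi$ takes values in a subspace of dimension at most $D+1$. After an orthogonal change of its coordinates, we may therefore keep only $D+1$ columns $\operatorname{vec}U_m$ of $F$, padding with zeros if necessary. Take $V_m=(A_d/\rho)U_m$. ∎

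**Theorem 2.** Suppose Assumptions 1 and 2 hold and $0<s_*\le1$. Put $\alpha=2/s_*-1/2$. Then $E_r\le Kr^{-\alpha}(\log r)^{16\alpha+1}$ for $r\ge2$. Consequently
$$
E_r=r^{-\alpha+o(1)}\qquad\text{and}\qquad E_r^{\rm m}=r^{-\alpha+o(1)} .
$$

*Proof.* Take $s=s_*$, $W=\varepsilon^{-1/\alpha}$ and the projections of Lemma 5. Then $\tau^2W^{-1/2}=\varepsilon\le\tau$. Replace $M$ by $\tilde M$ in (5), in the recursions and in (6), keeping the same projections and notation. This changes $f$, $q_i$ and $\bar q_k$ by at most $\varepsilon$, so now $\|q_i\|,\|\bar q_k\|\le2\tau$.

*Step 1: a finite test set.* Polynomials of degree at most $D$, restricted to $\mathcal D$, form a space of dimension at most $D+1$. Its unit sphere in the supremum norm has a $1/(L+1)$-net with at most $(2L+3)^{D+1}$ elements. Let $\Gamma\subset\mathcal D$ consist of one point of maximum modulus for each element of the net. Then $\max_{\mathcal D}|g|\le(1+1/L)\max_\Gamma|g|$ for all such polynomials $g$. Applying this to one variable at a time gives
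$$
\max_{\mathcal D^l}|g|\le e\max_{\Gamma^l}|g| \tag{8}
$$
whenever $g$ has degree at most $D$ in each of $l\le L$ variables.

*Step 2: sketching one term.* By Lemma 6, the term $(i,k)$ of the last sum in (6) equals $\langle\mathbf a,\mathbf b\rangle$ on $\mathcal D^l$, where
$$
\mathbf a=\varphi(\delta_{i+1})\otimes\cdots\otimes\varphi(\delta_k)\otimes\bar q_k,\qquad
\mathbf b=\big(V_{m_k}\cdots V_{m_{i+1}}q_i\big)_{m_{i+1},\dots,m_k}.
$$
Moreover, $\|\mathbf a\|\le2\tau$ and $\|\mathbf b\|\le2e\tau$.

Put $\zeta=W^{-1/2}L^{-3}$. Split $\mathbf a$ and $\mathbf b$ into blocks belonging to the last tensor factor. As the dwell times range over $\Gamma^l$, there are at most $2(D+1)^L|\Gamma|^L$ blocks. The logarithm of this number is at most $KL^3$, so (F2) gives a map $\Theta_k$ into $\mathbb R^d$ with $d\le KL^9W$. By the Cauchy–Schwarz inequality over the blocks, applying $I\otimes\Theta_k$ changes $\langle\mathbf a,\mathbf b\rangle$ by at most $\zeta\|\mathbf a\|\|\mathbf b\|$. It multiplies each squared norm by at most $1+\zeta$.

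Now merge the last two tensor factors and repeat, obtaining $\Theta_{k-1},\dots,\Theta_i$, all with values in $\mathbb R^d$. There are at most $L$ steps and $(1+\zeta)^L\le e$. The total change of the inner product on $\Gamma^l$ is therefore at most $4e^2L\zeta\tau^2$.

At the end $\mathbf b$ has become $Uq_i$, for a constant matrix $U$ with $d$ rows. The inner product has become
$$
\bar q_k^\top\Theta_k^\top\,T_k(\delta_k)\cdots T_{i+1}(\delta_{i+1})\,Uq_i,\qquad T_j(\delta)=(\varphi(\delta)\otimes I_d)^\top\Theta_{j-1}^\top .
$$
Here $Uq_i=U(I-P_i)\tilde M(\delta_i)x_{i-1}$, and each $x_j$ lies in a fixed subspace of dimension at most $W$. The vector $\Theta_k\bar q_k$ has the analogous form. Hence this expression is a train of width $KL^9W$.

*Step 3: summation.* The last sum in (6) has at most $L^2$ terms. We obtain a train of width $KL^{11}W$ that differs from $f$ on $\Gamma^l$ by at most $4e^2L^3\zeta\tau^2=4e^2\varepsilon$. By (8), it is within $K\varepsilon$ of the original function (5) on $\mathcal D^l$.

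Lemma 3 gives a model of order at most $KL^{16}\varepsilon^{-1/\alpha}$ at distance at most $KL\varepsilon$. For large $r$, the choice $\varepsilon=(K(\log r)^{16}/r)^\alpha$ proves the upper bound. Bounded $r$ is covered by the zero model. Theorem 1 and $E_r^{\rm m}\le KE_r$ give the rest. ∎

**Remark 2.** The model does not depend on the generator, the filter or the time domain. It is stable by construction, and neither $A_d$ nor $\Upsilon\Pi$ needs to be invertible. It need not belong to $\mathcal S$, and the logarithmic factors have not been optimised.

## 5. The Case of Random Jumps

For independent dwell times the remainder in (6) is already small enough, and no upper restriction on the index is needed.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and the dwell times are independent with law $\mu$. If $s_\mu>0$, then $E_r^\mu=r^{-(2/s_\mu-1/2)+o(1)}$.

*Proof.* The lower bound follows from Lemma 2, applied with $k=1$ and each $s\in(0,s_\mu)$.

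For the upper bound put $s=s_\mu$, $W=\varepsilon^{-1/\alpha(s)}$ and $\tau=W^{-1/s}$. Let $X_i$ be the second-moment matrix of $M(\delta_i)x_{i-1}$, and let $P_i$ be its spectral projection for the eigenvalues above $\tau^2$. With $X_0=P_0=bb^\top$, independence gives
$$
X_i=\int M(\delta)P_{i-1}X_{i-1}P_{i-1}M(\delta)^\top d\mu(\delta).
$$
Decompose $P_{i-1}X_{i-1}P_{i-1}$ spectrally. Since $Z_\mu(s)=1$ and $s/2<1$, (F1) gives $\operatorname{tr}X_i^{s/2}\le1$ by induction. Define the $\bar P_k$ in the same way from the output side. All ranks are then at most $W$, and
$$
\mathbb E\,q_iq_i^\top\preceq\tau^2I,\qquad \mathbb E\|\bar q_k\|^2\le\tau^{2-s}.
$$

In a term of the last sum in (6), the vector $q_i$ is independent of the other factors, and the middle product is a contraction. The mean square of that term is therefore at most $\tau^{4-s}=\varepsilon^2$. Discard this sum and replace $M$ by $\tilde M$ in the other terms. The result is a train of width $(L+1)W$ within $KL^2\varepsilon$ of $f$ in $L^2(\mu^l)$. Lemma 3 completes the proof. ∎

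## 6. The Special Case of Nearly Periodic Jumps

For periodic jumps, Corollary 1 gives convergence faster than every power of $r$. In the dissipative class, arbitrarily small jitter destroys this property.

**Corollary 2.** Suppose Assumption 1 holds and $\mathcal A=\mathcal A_a$, with $a>0$ and $\rho\in(0,1)$ fixed. If $0<a\Delta\le\log(1/\rho)$, then $E_r$ and $E_r^{\rm m}$ equal $r^{-\alpha+o(1)}$ with $\alpha=\alpha(s_*)$ finite. As $\Delta\to0$,
$$
\alpha=(2+o(1))\,\frac{\log(1/\Delta)}{\log\log(1/\Delta)} .
$$

*Proof.* A slow planar rotation gives a matrix $G$ of rank two. Hence $0<s_*\le1$ by Lemma 1, and Theorem 2 applies.

Let $x=a\Delta<1$. Take the rotation with angular speed $a$ and the uniform measure on $\{\underline\delta,\bar\delta\}$. Together with (3), this gives, for $0<s\le1$,
$$
\rho^s\big(\cos^s(x/2)+\sin^s(x/2)\big)\le Z(s)\le\frac{\rho^s}{1-x^s}.
$$
Put $u=\log(1/x)$ and $s=\kappa(\log u)/u$, with $\kappa>0$ fixed. Both bounds have the form
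$$
1+(1+o(1))\,u^{-\kappa}-(1+o(1))\,\kappa\log(1/\rho)\frac{\log u}{u}.
$$
For large $u$ this exceeds one if $\kappa<1$ and is smaller than one if $\kappa>1$. Therefore $s_*\sim(\log u)/u$. ∎

When the contraction is very weak, correlated dwell times can accumulate a small jitter over many jumps. This shows that the restriction in Theorem 2 cannot be relaxed.

**Proposition 1.** Suppose the generator and the filter satisfy Assumption 1 for dwell times in $[1,2]$. For every $\sigma\in(1,2)$ there are a dissipative class and a set $\mathcal D\subset[1,2]$ with $s_*=\sigma$ such that $E_r^{\rm m}\ge cr^{-\alpha'}$ for some $\alpha'<\alpha(s_*)$.

*Proof.* Let $a=1$, $x=\pi/(2k)$ with $k\ge2$, and $\mathcal D=\{1,1+x\}$. Write $Z(\sigma)=\rho^\sigma Z_0$, where $Z_0$ does not depend on $\rho$. Each matrix $G/\rho^2$ has rank at most two. Its first eigenvalue is at most $1$, and its second is at most $x^2$ because $\|e^{Ax}-I\|\le x$. Thus $Z_0\le1+x^\sigma$. The rotation with unit speed shows that $Z_0>1$.

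Choose $\rho=Z_0^{-1/\sigma}$. Then $s_*=\sigma$, and $\rho^k\ge(1+x^\sigma)^{-k}\to1$ as $k\to\infty$. For the same rotation and the uniform measure, $G_k=\rho^{2k}I_2/2$. Fix $s\in(\sigma,2)$. For large $k$ we have $\operatorname{tr}G_k^{s/2}=2^{1-s/2}\rho^{ks}>1$, and Lemma 2 gives the claim with $\alpha'=\alpha(s)$. ∎

## 7. An example

We finally solve one case for every contraction rate, including the range $s_*>1$.

**Theorem 4.** Let $\mathcal D$ consist of $N\ge2$ points with equal spacing $h$. Let $\mathcal A=\mathcal A_a$ with $a\ge\pi/h$, let $\rho=N^{-\gamma}$ with $\gamma>0$, and suppose Assumption 1 holds. Then $E_r$ and $E_r^{\rm m}$ equal
$$
r^{-\min\{2\gamma+1/2,\ 4\gamma\}+o(1)} .
$$

*Proof.* The cyclic shift of $\mathbb C^N$ equals $e^{hA}$ for a skew-Hermitian $A$ with $\|A\|\le\pi/h$. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$, we obtain $A\in\mathcal A_a$ and $v$ such that the vectors $e^{A\delta}v$, $\delta\in\mathcal D$, are orthonormal. Hence $Z(s)\ge N^{1-s/2}\rho^s$, and Theorem 1 gives the lower bound with exponent $2\gamma+1/2$.

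For the other lower bound, use the system of Lemma 2 with this $A$ and $k=1$. Compose the shift from layer $L$ to layer $L+1$ with an orthogonal map that multiplies the $N^L$ orthonormal vectors $\bigotimes_ie^{Ap_i}v$ by prescribed signs. Then $f(p,p)=\pm\rho^{2L}$ with those signs.

The $N^L$ outputs $\psi(p,p)$ of a model are polynomials of degree $2L+2$ in $\kappa\le Kr^2$ parameters. These are the entries of the $N$ one-interval transition matrices of model and generator, of the state at $z_1$, and of the output matrix. By Warren's theorem [18], $m\ge\kappa$ polynomials of degree at most $d$ in $\kappa$ variables have at most $(4edm/\kappa)^\kappa$ strict sign patterns. If $E_r^{\rm m}<c\rho^{2L}$, all $2^{N^L}$ patterns occur, which forces $N^L\le Kr^2L$. The least $L$ violating this inequality gives $E_r^{\rm m}\ge c(r^2\log r)^{-2\gamma}$.

For the upper bound, return to $\varepsilon$, $L$ and $D\ge N-1$ as in Section 4. An *unfolding* of a function on $\mathcal D^l$ is the matrix obtained by separating its first $i$ variables from the others. If all unfoldings have rank at most $W$, the function is a product of matrices of size at most $W$, one for each variable [10, Theorem 2.1]. Polynomial interpolation on $\mathcal D$ makes it a train of width $W$. In particular, (5) is a train of width $w=N^{l/2}$.

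If $\rho^l\le\varepsilon$, approximate $f$ by zero. Otherwise split the product (5) after $m=\lfloor l/2\rfloor$ factors, so that $f=\langle\bar x,x\rangle$ with $\|\bar x\|\|x\|\le\rho^l$. Apply (F2) to all these vectors with $\zeta=\varepsilon\rho^{-l}$. Then $\langle\Theta\bar x,\Theta x\rangle$ is within $\varepsilon$ of $f$, and $d\le KL\rho^{2l}/\varepsilon^2$.

The unfolding of this approximation at $i\le m$ has rank at most $\min\{N^i,N^{m-i}d\}\le(N^md)^{1/2}$. Symmetrically, the rank is at most $(N^{l-m}d)^{1/2}$ for $i\ge m$. Since $\rho^l=w^{-2\gamma}$, the better of the two trains has width at most
$$
K\sqrt L\,\min\{w,\ w^{1/2-2\gamma}/\varepsilon\},\qquad 1\le w\le\varepsilon^{-1/(2\gamma)} .
$$
The minimum is at most $\varepsilon^{-1/(2\gamma+1/2)}$ if $\gamma\ge1/4$, and at most $\varepsilon^{-1/(4\gamma)}$ if $\gamma<1/4$. Lemma 3 completes the proof. ∎

For comparison, exact matching of all Markov parameters up to length $l$, as in [7, 8], can require order about $N^{l/2}$ and leaves parameters of size about $\rho^l$ unmatched. That trade-off corresponds to the smaller exponent $2\gamma$.

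## 8. Conclusion

For classes of contractive linear hybrid systems with bounded flow matrices and positive index, time-invariant models converge at an algebraic worst-case rate when the jump times are unknown. If $s_*\le1$, the exponent is $2/s_*-1/2$, and approximating one moment is as hard as approximating the whole input-output behaviour. For independent dwell times the analogous formula holds for every positive index. When $s_*>1$, Theorem 1 and Corollary 1 bound the rate on both sides, but its exact value remains open outside the setting of Theorem 4.
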